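\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newtheorem*{question*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\SINE}{\mathscr{S}}
\newcommand{\PW}{\mathscr{PW}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\oS}{\overline{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The recovery of the sine-process]{The recovery of the sine-process from its Paley--Wiener additive functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convolve a realization of the sine-process with the sine kernel and sample the result at the integers. These samples are shown to determine the realization almost surely, even when one of them is erased. If two samples are erased, then the conditional law of the realization is almost surely supported on a finite set, and this set has more than one element with positive probability. If three samples are erased, then the conditional law almost surely has no atoms.\\[2pt]
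MSC: 60B20, 60G55, 30D20\\
Keywords: sine-process, additive functional, Paley--Wiener space, spectral gap, Palm measure
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Statement of the main result}

The kernel of the sine-process is a projection. We apply this projection to a realization of the process and ask whether any information is lost. A count of parameters leaves the question undecided: the particles have density one, and the projection retains one real number per unit length. We show that nothing is lost, and that exactly one of these numbers can be spared.

Let $\Prob$ be the sine-process, the determinantal measure on configurations $X\subset\R$ with kernel
\[
\SINE(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)},
\]
and let $\E$ be the corresponding expectation. Put $\widehat f(\xi)=\int e^{-i\xi x}f(x)\,dx$. We write $\PW$ for the space of real $f\in L_2(\R)$ with $\widehat f$ supported in $[-\pi,\pi]$. The additive functional $S_f(X)=\sum_{x\in X}f(x)$ has variance at most $\|f\|_{L_2}^2$, so $\oS_f=S_f-\E S_f$ is defined by continuity for all $f\in L_2(\R)$. The centred projection of $X$ is the function
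\[
u_X(t)=\oS_{\SINE(t,\cdot)}(X)=\sum_{x\in X}\frac{\sin\pi(t-x)}{\pi(t-x)}-1.
\]

For a finite set $A\subset\R$, let $\FF_A$ be the completed $\sigma$-algebra generated by the functionals $\oS_f$ with $f\in\PW$, $f|_A=0$. The functions $\SINE(n,\cdot)$, $n\in\Z$, form an orthonormal basis of $\PW$. Hence, for $A\subset\Z$, the $\sigma$-algebra $\FF_A$ is generated by the samples $u_X(n)$, $n\in\Z\setminus A$.

\begin{theorem}\label{thm:main}
Fix a finite set $A\subset\R$.
\begin{enumerate}
\item If $\#A\le1$, then $\FF_A$ contains all Borel sets of configurations.
\item If $\#A=2$, then the conditional measure $\Prob(\,\cdot\,|\FF_A)$ almost surely has finite support. With positive probability it is not a point mass.
\item If $\#A\ge3$, then $\Prob(\,\cdot\,|\FF_A)$ almost surely has no atoms.
\end{enumerate}
\end{theorem}

The uniqueness and finiteness assertions come from a stronger statement, in which a typical realization is compared with an arbitrary competitor. Let $\DD$ be the space of real functions $f$ with $\widehat f\in C_c^\infty(-\pi,\pi)$. Let $\nu$ be a finitely supported real measure on $\R$ of total mass zero. We call a locally finite multiset $Y\subset\R$ a \emph{$\nu$-companion} of $X$ if, for every $f\in\DD$, the series $S_f(Y)$ converges absolutely and
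\[
S_f(Y)-S_f(X)=\int f\,d\nu .
\]
Introduce the Euler product of $X$ and a multiplier:
\[
G_X(z)=\lim_{R\to\infty}\prod_{x\in X,\,|x|\le R}\Bigl(1-\frac zx\Bigr),\qquad
W_\nu(z)=\exp\int\log(z-x)\,d\nu(x).
\]
The function $W_\nu$ is holomorphic outside a compact interval and equals $1$ at infinity. The Laurent expansion of $G_XW_\nu$ outside a large disc therefore has the form
\begin{equation}\label{eq:laurent}
G_X(z)W_\nu(z)=T_{X,\nu}(z)+\frac{M_X(\nu)}{z}+O(z^{-2}),
\end{equation}
where $T_{X,\nu}$ is entire.

\begin{theorem}\label{thm:comp}
For almost every $X$, the following holds simultaneously for all finitely supported real measures $\nu$ of total mass zero. If $Y$ is a $\nu$-companion of $X$, then $Y$ is the multiset of zeros of $T_{X,\nu}$, and $M_X(\nu)=0$. In particular, if $S_f(Y)=S_f(X)$ for all $f\in\DD$, then $Y=X$.
\end{theorem}

Erasing $k\ge2$ samples leaves $k-1$ linear parameters, the masses of $\nu$. The equation $M_X(\nu)=0$ is one more constraint, and it is nonlinear. It is forced by the exceptionally small local extrema of $G_X$, which we find with the help of Bufetov's formula for exponential moments~\cite{B-exp}.

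\begin{remark*}
By Poisson summation, all translates of $\Z$ have the same sums $S_f$ whenever $\widehat f\in C_c^\infty(-2\pi,2\pi)$. Thus Theorem~\ref{thm:comp} does not follow from upper bounds on the discrepancy of $X$. The second part of Theorem~\ref{thm:main} does not follow from the covariance either. In the Gaussian sequence with the same covariance as $u_X(n)$, two erased terms have a conditional law without atoms.
\end{remark*}

\subsection{Historical remarks}

The characteristic polynomial of an $n\times n$ unitary matrix is self-inversive, so about $n/2$ traces of its powers, together with its determinant, give the spectrum. This observation is well known in quantum chaos; see Berry and Keating~\cite{BK} and Haake et al.~\cite{HKSSZ}. It suggests the critical bandwidth $\pi$, and the reflection argument of Section~\ref{sec:comp} is its counterpart on the line. Determinacy of a positive measure by its Fourier transform on an interval was studied by Mitkovski and Poltoratski~\cite{MP}. In their problem the masses are arbitrary, whereas we rely on their being integers. Lagarias and Rodgers~\cite{LR} ask what band-limited test functions reveal about the law of the sine-process. Our question concerns a single realization.

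The dual problem is to recover $f\in\PW$ from its values on $X$. Ghosh~\cite{Ghosh} proved that this is almost surely possible. Bufetov~\cite{B-excess} showed that one particle can be removed and two cannot. Bourgade, Sodin and Zeitouni~\cite{BSZ} have computed the excess for all sine-$\beta$ processes; see also \cite{B-Euler,Gorbunov}. These are the closest earlier results known to us. We borrow from them the passage to $G_X$ through the Phragm\'en--Lindel\"of principle, and the study of its extreme values by the second moment method, for which see also~\cite{ABB}. Their problem is linear and depends on the large values of $G_X$, while ours depends on the small ones. The function $G_X$ was introduced by Chhaibi, Najnudel and Nikeghbali~\cite{CNN}.

That one sample is a linear function of the others is an instance of Kolmogorov's interpolation criterion, used for determinantal processes in~\cite{BDQ}. Integration by parts for the sine-process goes back to Osada~\cite{Osada}. Deducing absolute continuity from such a formula is Malliavin's method; see~\cite{Bogachev}.

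\section{Beginning of the proof: exponential moments and Palm measures}

The letters $c,C$ denote positive constants. In almost sure estimates they may depend on the configurations involved. We put $F^*(z)=\overline{F(\bar z)}$ and call an entire function real if $F=F^*$.

\subsection{Exponential moments}
For real $f,g$ set
\[
Q(f,g)=\frac1{4\pi^2}\int|\xi|\,\widehat f(\xi)\overline{\widehat g(\xi)}\,d\xi,\qquad Q(f)=Q(f,f).
\]
Let $f$ be real, smooth and compactly supported. Let $f_+$ and $f_-$ be its positive and negative frequency parts, and put $h=e^{f_--f_+}$. After a dilation, Theorem~1 of~\cite{B-exp} reads
\[
\E\exp\oS_f=e^{Q(f)/2}\det(1-\Gamma\Gamma^*),
\]
where $\Gamma\colon L_2(0,\infty)\to L_2(2\pi,\infty)$ has kernel $\widehat h(s+t)/2\pi$. Since $|h|=1$, the operator $\Gamma$ is a contraction. Since $\xi-2\pi\le\xi^2/8\pi$ and $\|h'\|_{L_2}=\|f'\|_{L_2}$, we have
\[
\operatorname{tr}\Gamma\Gamma^*=\frac1{4\pi^2}\int_{2\pi}^\infty(\xi-2\pi)|\widehat h(\xi)|^2\,d\xi\le\frac{\|f'\|_{L_2}^2}{16\pi^2}.
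\]
Consequently,
\begin{equation}\label{eq:exp}
\Bigl(1-\frac{\|f'\|_{L_2}^2}{16\pi^2}\Bigr)e^{Q(f)/2}\le\E\exp\oS_f\le e^{Q(f)/2}.
\end{equation}
The upper bound provides uniform integrability, so \eqref{eq:exp} extends to all real $f$ with $f,f'\in L_2(\R)$. It also gives $\E\oS_f^{\,2}\le Q(f)$.

For $z,w$ in the upper half-plane $\Cp$ put $f_{z,w}(x)=\log|(x-z)/(x-w)|$. For $\xi>0$ we have $\widehat{f_{z,w}}(\xi)=\pi(e^{-i\xi\bar w}-e^{-i\xi\bar z})/\xi$. Thus $2Q(f_{z,w},g)$ is the difference of the values at $w$ and $z$ of the Poisson extension of $g$. In particular,
\begin{equation}\label{eq:Q}
Q(f_{z,w})=\frac12\log\frac{|z-\bar w|^2}{4\im z\im w},\qquad |Q(f_{z,w},g)|\le\|g\|_{L_\infty}.
\end{equation}

\subsection{The Euler product}
We use the following standard facts~\cite{HKPV,Soshnikov}. The sine-process is ergodic under translations. The number of particles in a bounded interval $I$ is distributed as a sum of independent Bernoulli variables with parameters in $(0,1)$. Its mean is $|I|$ and its variance is $O(\log(2+|I|))$.

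By Bernstein's inequality and the Borel--Cantelli lemma, almost surely the number of particles between $0$ and $t$ is $|t|+O(\log(2+|t|))$. Hence the product $G_X$ converges locally uniformly. Put
\begin{gather*}
m_X=G_X'/G_X,\qquad U_X(z)=\log|G_X(z)|-\pi|\im z|,\\
B_X(t)=-\im m_X(t+i)=\sum_{x\in X}\frac1{1+(x-t)^2}.
\end{gather*}
Summation by parts gives $|m_X(z)|\le C\log(2+|z|)$ for $\im z\ge1$. Truncating $f_{z,w}$ to $[-R,R]$ and letting $R\to\infty$ shows that, almost surely,
\[
U_X(z)-U_X(w)=\oS_{f_{z,w}}(X).
\]
By \eqref{eq:exp} and \eqref{eq:Q}, the probabilities of the events $|U_X(z)-U_X(i)|>3\log(2+|z|)$ are summable over the Gaussian integers $z\in\Cp$. The bound for $m_X$ controls $U_X$ between these points. Therefore, almost surely,
\begin{equation}\label{eq:growth}
|U_X(z)|\le C\log(2+|z|),\qquad|\im z|\ge1.
\end{equation}
The modulus $|G_X(t+iy)|$ increases with $|y|$, so $G_X$ has exponential type. Note also that $G_{X-t}(z)=G_X(z+t)/G_X(t)$.

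\begin{lemma}\label{lem:PL}
Let $H$ be an entire function of finite order, polynomially bounded for $|\im z|\ge1$. If $H(z_n)\to0$ for some sequence $z_n\to\infty$, then $H=0$.
\end{lemma}

\begin{proof}
The Phragm\'en--Lindel\"of principle extends the polynomial bound to the strip $|\im z|\le1$. Hence $H$ is a polynomial, and the lemma follows.
\end{proof}

\subsection{Moving a particle}
Let $\Prob^p$ be the reduced Palm measure at $p$. Bufetov proved that $d\Prob^p/d\Prob^0(Z)=G_Z(p)^2$; see~\cite{B-quasi}, \cite[\S\S1.3, 2.2]{B-cond} and \cite[\S2.8]{B-excess}. Writing $\E^0$ for the expectation under $\Prob^0$, we obtain
\begin{equation}\label{eq:palm}
\E\sum_{p\in X}\Phi(p,X\setminus p)=\E^0\int\Phi(p,Z)\,G_Z(p)^2\,dp,\qquad\Phi\ge0.
\end{equation}
Consider a property that holds $\Prob$-almost surely. By \eqref{eq:palm}, it holds for $Z\cup s$ for $\Prob^0$-almost every $Z$ and almost every $s$. In particular, \eqref{eq:growth} holds $\Prob^0$-almost surely. By \eqref{eq:palm} again, the property holds for $(X\setminus p)\cup s$ for almost every $X$, every $p\in X$ and almost every $s$. Iterating and intersecting, we find that any set of full measure contains a set $\Omega$ of full measure such that
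\begin{equation}\label{eq:move}
X\in\Omega,\ p\in X\quad\Longrightarrow\quad(X\setminus p)\cup s\in\Omega\ \text{ for almost every }s\in\R.
\end{equation}

\section{Small values of the Euler product}

An \emph{arch} of $X$ is an interval between two consecutive particles. Its \emph{sign} is the sign of $G_X$ inside it, and its \emph{height} is the maximum of $|G_X|$ on it.

\begin{proposition}\label{prop:small}
Almost every $X$ has the following properties.
\begin{enumerate}
\item There are $t_n\to+\infty$ such that $B_X(t_n)$ is bounded and $G_X(t_n+i)\to0$.
\item For each of the two signs, there are arches $[x_n,x_n']$ of that sign with $x_n\to+\infty$ and with heights $o(1/x_n)$.
\end{enumerate}
\end{proposition}

We first find many places where $G_X$ is moderately small. We then show that two particles come close together at one of these places. The numerical exponents are not optimized.

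\begin{lemma}\label{lem:low}
There are $L\ge1$ and $c>0$ such that, for all large $R$, with probability at least $c$ there are at least $R^{0.638}$ integers $t\in[R,2R]$ satisfying
\begin{equation}\label{eq:low}
|G_X(t+i)|\le R^{-0.598},\quad|m_X(t+i)|\le L,\quad\#(X\cap[t-L,t+L])\ge3.
\end{equation}
\end{lemma}

\begin{proof}
Put $q=6/5$, $f_t=f_{t+i,\,iR}$ and $\zeta_t=\oS_{f_t}$. For $s,t\in[R,2R]$, formula \eqref{eq:Q} and the parallelogram identity give
\[
Q(f_t)=\tfrac12\log R+O(1),\qquad Q(f_s+f_t)=2\log R-\log(1+|s-t|)+O(1).
\]
Also $\|f_t'\|_{L_2}^2\le2\pi$. By \eqref{eq:exp},
\begin{equation}\label{eq:moments}
\E e^{-q\zeta_t}\ge\tfrac12e^{q^2Q(f_t)/2}\ge cR^{0.36},\qquad
\E e^{-q(\zeta_s+\zeta_t)}\le\frac{CR^{1.44}}{(1+|s-t|)^{0.72}}.
\end{equation}
Let $\Prob_t$ be the probability measure proportional to $e^{-q\zeta_t}\Prob$. Applying \eqref{eq:exp} to $\lambda g-qf_t$, $\lambda\in\R$, and using Chernoff's bound, we get
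\[
\Prob_t\bigl(|\oS_g+qQ(f_t,g)|>r\sqrt{Q(g)}\bigr)\le4e^{-r^2/2}.
\]
We use this for $g=f_t$, for the real and imaginary parts of $(t+i-x)^{-1}$, and for $g(x)=\varphi((x-t)/L)$. Here $\varphi\in C_c^\infty(-1,1)$, $0\le\varphi\le1$ and $\int\varphi=1$. In the last three cases $Q(g)$ is independent of $t,R,L$, and $|Q(f_t,g)|\le1$. In the last case $S_g=L+\oS_g$.

Let $E_t$ be the event that $|\zeta_t+0.6\log R|\le0.001\log R$ and that the last two conditions of \eqref{eq:low} hold. For a large fixed $L$ and all large $R$ we have shown that $\Prob_t(E_t)\ge1/2$. By \eqref{eq:moments}, the sum $\sum_te^{-q\zeta_t}\chi_{E_t}$ over integers $t\in[R,2R]$ has mean at least $cR^{1.36}$ and second moment at most $CR^{2.72}$. By the Paley--Zygmund inequality, it exceeds $cR^{1.36}/2$ with probability bounded below. Each term is at most $R^{0.7212}$, so in that case at least $R^{0.638}$ of the events $E_t$ occur.

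Finally, $\log|G_X(t+i)|=\zeta_t+\pi+U_X(iR)$. By \eqref{eq:Q}, the ratio $U_X(iR)/\log R$ tends to zero in probability. This gives the first condition of \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Fix a sign $\varepsilon$. Let $\mathscr B$ be the event that the conclusion of Lemma~\ref{lem:low} holds, but $[R/2,3R]$ contains no arch of sign $\varepsilon$ and height at most $R^{-1.01}$. It suffices to prove that $\Prob(\mathscr B)\to0$ as $R\to\infty$. Indeed, points satisfying \eqref{eq:low} and such arches of both signs then occur together, with positive probability, for infinitely many integers $R$. Both properties in the proposition are invariant under translations, so ergodicity completes the argument.

Call a triple $(Z,p,s)$ \emph{admissible} if
\[
Z\cup p\in\mathscr B,\qquad s\in[R-2L,2R+2L],\qquad|p-s|\le3L,
\]
and $Z\cup s$ has an arch in $[s-1,s+1]$ of sign $\varepsilon$ and height at most $R^{-1.01}/2$. Let $\chi$ be the indicator of admissibility. We estimate in two ways the quantity
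\[
I=\E^0\iint\chi(Z,p,s)\,G_Z(s)^2\,dp\,ds.
\]

1. By \eqref{eq:palm}, $I=\E\sum_{s\in X}\int\chi(X\setminus s,p,s)\,dp$. Suppose that two particles $s,s'\in X$ contribute to this sum and that $|s-s'|\ge10L$. Take $p$ with $(X\setminus s,p,s)$ admissible. Replacing $s$ by $p$ multiplies $G_X(x)$ by $s(x-p)/(p(x-s))$. For large $R$ this factor lies in $(0,2)$ on $[s'-1,s'+1]$. The low arch near $s'$ then contradicts the condition $(X\setminus s)\cup p\in\mathscr B$.

Hence all contributing particles lie in one interval of length $10L$. The number of particles in an interval of fixed length has a finite exponential moment. Its maximum over the intervals of length $10L$ in $[R/2,3R]$ therefore has mean $O(\log R)$, and $I\le C\log R$.

2. Applying \eqref{eq:palm} in the variable $p$ gives
\[
I=\E\sum_{p\in X}\int\chi(X\setminus p,p,s)\frac{G_{X\setminus p}(s)^2}{G_{X\setminus p}(p)^2}\,ds.
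\]
Let $X\in\mathscr B$ and let $t$ satisfy \eqref{eq:low}. The constants in this step depend only on $L$. Write $G_X=PH$, where $P$ is the monic polynomial whose roots are the particles within distance $2L+4$ of $t$. The degree of $P$ is bounded, because $B_X(t)\le L$. For the same reason $(H'/H)'$ is bounded on the rectangle $|\re z-t|\le L+1$, $|\im z|\le1$. The value $(H'/H)(t+i)$ is bounded by \eqref{eq:low}. On this rectangle we thus have
\begin{equation}\label{eq:local}
c|G_X(t+i)|\le|H(z)|\le C|G_X(t+i)|.
\end{equation}

Take three consecutive particles in $[t-L,t+L]$, and let $p$ be the one at which $|P'|$ is smallest. Put $Z=X\setminus p$ and $P_1(z)=P(z)/(z-p)$. The other two particles are consecutive zeros of $G_Z$, so one of them, $x_0$, satisfies $\sgn G_Z'(x_0)=\varepsilon$.

Put $\delta=R^{-0.21}$ and $J=(x_0-\delta,x_0+\delta)$, and let $s\in J\setminus X$. By \eqref{eq:local}, on $J$ we have
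\[
|G_{Z\cup s}|\le C\delta^2R^{-0.598}=CR^{-1.018}.
\]
If $Z\cap J=\{x_0\}$, then the arch of $Z\cup s$ between $x_0$ and $s$ has sign $\varepsilon$. Otherwise $Z\cup s$ has at least three particles in $J$, and hence arches of both signs there. In either case $(Z,p,s)$ is admissible.

All norms on polynomials of bounded degree are equivalent. Together with \eqref{eq:local} and the choice of $p$, this gives
\[
\int_J\frac{G_Z(s)^2}{G_Z(p)^2}\,ds\ge c\int_J\frac{P_1(s)^2}{P_1(p)^2}\,ds
\ge c\,\delta^3\frac{P_1'(x_0)^2}{P_1(p)^2}
=\frac{c\,\delta^3P'(x_0)^2}{(x_0-p)^2P'(p)^2}\ge c\,\delta^3.
\]
A given particle $p$ is chosen by at most $2L+1$ integers $t$. Therefore
\[
I\ge c\,\delta^3R^{0.638}\,\Prob(\mathscr B)=cR^{0.008}\,\Prob(\mathscr B).
\]
Comparing the two estimates, we obtain $\Prob(\mathscr B)\to0$.
\end{proof}

\section{Companions of a configuration: proof of Theorem~\ref{thm:comp}}\label{sec:comp}

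Throughout this section $X$ has the almost sure properties established above. We write $G=G_X$ and $W=W_\nu$.

\subsection{The phase of a companion}
Let $Y$ be a $\nu$-companion of $X$, and put
\[
\mu=\sum_{y\in Y}\delta_y-\sum_{x\in X}\delta_x-\nu.
\]
Take a nonzero $\varphi\in\DD$ with $\varphi\ge0$. Its convolution with $(1+x^2)^{-1}$ is comparable to $(1+x^2)^{-1}$. Testing against the translates of $\varphi$ therefore gives
\begin{equation}\label{eq:mu}
\int\frac{d|\mu|(x)}{1+(x-t)^2}\le C(1+B_X(t))\le C\log(2+|t|).
\end{equation}
It follows that $\mu$ annihilates every continuous $g=O(x^{-2})$ whose spectrum is a compact subset of $(-\pi,\pi)$. To see this, approximate $g$ by $g\,\varphi(\cdot/k)$ with $\varphi\in\DD$, $\varphi(0)=1$, and use dominated convergence.

Let $\chi$ be a smooth function on $[0,\infty)$ that vanishes near $0$ and equals $1$ in a neighbourhood of $[\pi,\infty)$. For $z\in\Cp$ put
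\[
k_z(x)=-\int_0^\infty\chi(\xi)e^{i\xi(z-x)}\frac{d\xi}\xi,\qquad\psi(z)=\int k_z\,d\mu.
\]
Each $k_z$ is a Schwartz function. The function $\psi$ is holomorphic and does not depend on the choice of $\chi$.

\begin{lemma}\label{lem:phase}
There are $\theta\in[0,\pi)$ and a real entire function $F$ of genus at most one, with multiset of zeros $Y$, such that
\begin{equation}\label{eq:F}
F=e^{i\theta}GWe^\psi\quad\text{in }\Cp.
\end{equation}
Moreover, $|\psi(t+i)|\le C(1+B_X(t))$, and $G(e^\psi-1)$ is polynomially bounded for $\im z\ge1$.
\end{lemma}

\begin{proof}
We have $(z-x)^{-1}=-i\int_0^\infty e^{i\xi(z-x)}\,d\xi$. Hence the function $x\mapsto\im\bigl((z-x)^{-1}-\partial_zk_z(x)\bigr)$ is $O(x^{-2})$, and its spectrum is a compact subset of $(-\pi,\pi)$. It follows that
\begin{equation}\label{eq:psi}
\im\psi'(z)=\int\im\frac1{z-x}\,d\mu(x),\qquad\psi''(z)=-\int\frac{d\mu(x)}{(z-x)^2}.
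\end{equation}
Let $F$ be the canonical product over $Y$ with primary factors of genus one. It converges by \eqref{eq:mu}. By \eqref{eq:psi}, the logarithmic derivative of $F/(GWe^\psi)$ has zero imaginary part in $\Cp$, so it is a real constant. Multiplying $F$ by a real constant and a real exponential gives \eqref{eq:F}.

Now let $z=t+iy$ with $y\ge1$. Fix a smooth $\chi_0$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$, and take $\chi(\xi)=\chi_0(y(\xi-\pi))$. Then
\[
k_z(x)=-\frac{e^{i\pi(z-x)}}y\int_{-2}^\infty\frac{\chi_0(\eta)e^{-\eta}}{\pi+\eta/y}\,e^{i\eta(t-x)/y}\,d\eta.
\]
Two integrations by parts give $|k_z(x)|\le Ce^{-\pi y}y/(y^2+(x-t)^2)$. By \eqref{eq:mu}, this implies the bound for $\psi(t+i)$, and also $|\psi(z)|\le Ce^{-\pi y}\log(2+|z|)$. The last assertion follows from \eqref{eq:growth} and the inequality $|e^\psi-1|\le|\psi|e^{|\psi|}$.
\end{proof}

We call $\theta$ the \emph{phase} of $Y$. It is determined by the condition that $e^{i\theta+\psi}$ be real on a real interval that avoids $X\cup Y$ and lies to the right of the support of $\nu$. For the lattice, a change of phase is a translation. We shall show that for the sine-process only the zero phase occurs.

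\begin{lemma}\label{lem:rec}
For almost every $X$, the phase of any $\nu$-companion of $X$ is also the phase of some $0$-companion of $X$.
\end{lemma}

\begin{proof}
By Poincar\'e recurrence, almost surely there are $s_n\to+\infty$ such that $X-s_n\to X$ vaguely and $B_X(s_n)\to B_X(0)$. By \eqref{eq:mu}, a subsequence of $Y-s_n$ converges to a multiset $Y_0$, and sums of Schwartz functions converge along it. Thus $Y_0$ is a $0$-companion of $X$. Its function $\psi_0$ is the locally uniform limit of $\psi(\cdot+s_n)$ in $\Cp$.

Choose a closed disc with real centre that avoids $X\cup Y_0$. By \eqref{eq:psi} and \eqref{eq:mu}, for large $n$ the functions $\psi(\cdot+s_n)$ continue to this disc and have uniformly bounded second derivatives there. By Vitali's theorem they converge inside the disc. The functions $\exp(i\theta+\psi(\cdot+s_n))$ are real on its real diameter, and hence so is $\exp(i\theta+\psi_0)$.
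\end{proof}

\subsection{The phase vanishes}

\begin{lemma}\label{lem:zero}
For almost every $X$, every $0$-companion of $X$ has phase zero.
\end{lemma}

\begin{proof}
1. Call an entire function $D$ of finite order a \emph{splitting} of $G_X$ if
\begin{itemize}
\item $D+D^*=G_X$;
\item $D$ is polynomially bounded for $\im z\ge1$;
\item $D(t+i)/G_X(t+i)$ is bounded on each set $\{t:B_X(t)\le K\}$.
\end{itemize}
The difference $H$ of two splittings satisfies $H^*=-H$, so it is polynomially bounded for $|\im z|\ge1$. It tends to zero along the sequence $t_n+i$ of Proposition~\ref{prop:small}. By Lemma~\ref{lem:PL}, almost surely there is at most one splitting.

Let $\Theta(X)$ be the set of $\theta\in\R/\pi\Z$ for which $e^{-i\theta}D+e^{i\theta}D^*$ has only real zeros. If there is no splitting, put $\Theta(X)=\varnothing$. None of these functions vanishes identically, by \eqref{eq:growth}, so $\Theta(X)$ is closed by Hurwitz's theorem. It does not change when $X$ is translated. The event that $\Theta(X)$ meets a given arc is the projection of a Borel set of triples $(X,D,\theta)$, and is therefore measurable. By ergodicity, $\Theta(X)$ almost surely equals a nonrandom set $\Theta$.

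Suppose that a $0$-companion has phase $\theta\ne0$. By Lemma~\ref{lem:phase}, the function
\[
D=\frac{e^{i\theta}G-F}{2i\sin\theta}
\]
is a splitting, and $F=e^{-i\theta}D+e^{i\theta}D^*$. Thus $\theta\in\Theta(X)$. It remains to show that $\Theta$ has no nonzero element.

2. Assume that $0\ne\theta\in\Theta$. Take $\Omega$ as in \eqref{eq:move}, such that the almost sure properties above and the equality $\Theta(X)=\Theta$ hold on $\Omega$. Fix $X\in\Omega$ with splitting $D$, and put $F=e^{-i\theta}D+e^{i\theta}D^*$.

Let $p\in X$. For almost every real $r$, the configuration obtained by moving $p$ to $p-r$ belongs to $\Omega$. Up to a real factor, its Euler product is $G_r=G+rG/(z-p)$. Put
\[
D_r(z)=D(z)+r\,\frac{D(z)-D(p)}{z-p}.
\]
Since $D(p)+D^*(p)=0$, we have $D_r+D_r^*=G_r$. The function $D_r$ is polynomially bounded for $\im z\ge1$ and tends to zero along $t_n+i$. The splitting of $G_r$ has the same properties, because moving one particle changes $B_X$ by at most $1$. By Lemma~\ref{lem:PL}, that splitting equals $D_r$. Consequently, for almost every $r$, the function
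\[
e^{-i\theta}D_r+e^{i\theta}D_r^*=F\cdot(1+rg),\qquad g(z)=\frac{1-F(p)/F(z)}{z-p},
\]
has only real zeros.

3. By \eqref{eq:growth}, $|F(p+iy)|\ge e^{2y}$ for large $y$. Hence
\[
1/g(p+iy)=iy+O(e^{-y}),\qquad y\to+\infty.
\]
The function $g$ is holomorphic and nonconstant in $\Cp$, and omits almost every real value there. Its image is open, so it omits every real value. Thus $1/g$ maps $\Cp$ into itself. By the Nevanlinna representation, the harmonic function $\im(1/g(z))-\im z$ is nonnegative. It is $o(1/y)$ at $p+iy$, so it vanishes identically by Harnack's inequality. It follows that $1/g(z)=z-p$, that is, $F(p)=0$.

Since $F(p)=-2i\sin\theta\cdot D(p)$, the function $D$ vanishes at every $p\in X$. The quotient $D/G$ is therefore entire of finite order. It is polynomially bounded for $\im z\ge1$, and also for $\im z\le-1$, because $D/G=1-(D/G)^*$. It tends to zero along the positive imaginary axis. Lemma~\ref{lem:PL} gives $D=0$ and hence $G=0$, a contradiction.
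\end{proof}

\subsection{The nonlinear constraint}
We can now prove Theorem~\ref{thm:comp}. By Lemmas~\ref{lem:rec} and~\ref{lem:zero}, every $\nu$-companion has phase zero. Write \eqref{eq:laurent} as $GW=T+\rho$, where $\rho(z)=M/z+O(z^{-2})$. The entire function $F-T$ is real and of finite order. For large $z\in\Cp$,
\[
F-T=GW(e^\psi-1)+\rho.
\]
By Lemma~\ref{lem:phase}, this function is polynomially bounded for $\im z\ge1$ and tends to zero along the sequence $t_n+i$ of Proposition~\ref{prop:small}. Reflection gives the same polynomial bound for $\im z\le-1$. Lemma~\ref{lem:PL} yields $F=T$, which is the first assertion of the theorem.

Suppose that $M\ne0$. Then $(\log|\rho|)''(t)=t^{-2}+O(t^{-3})$ is positive for large real $t$. Also $(\log|F|)''(t)=-\sum_{y\in Y}(t-y)^{-2}\le0$. So, far to the right, the logarithm of the modulus of
\[
-F/\rho=1-GW/\rho
\]
is concave on every interval free of zeros. Proposition~\ref{prop:small} provides arches $[x_n,x_n']$ of sign $\sgn M$ and height $o(1/x_n)$, and $x_n'/x_n\to1$. For large $n$, the function $1-GW/\rho$ equals $1$ at the ends of such an arch and lies strictly between $0$ and $1$ inside it. This contradicts concavity. Hence $M=0$, and Theorem~\ref{thm:comp} is proved.\qed

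\section{Integration by parts}

To show that a $\sigma$-algebra does not determine $X$, it is not enough to exhibit companions, since they might all lie in a null set. We construct instead a vector field tangent to the family of companions, along which $\Prob$ is differentiable.

Fix $a<b<b'$ and put
\[
\alpha=\int_b^{b'}G_X(t)\,dt,\qquad\beta=\int_a^bG_X(t)\,dt.
\]
Both numbers are almost surely nonzero. Indeed, for $X=Z\cup p$ the product $p\alpha$ is affine in $p$, so it vanishes identically or at no more than one point. By \eqref{eq:palm}, for almost every $X$ with $\alpha=0$, this equality persists when any one particle is moved. Using \eqref{eq:move}, we could then move all particles out of $[b,b']$ and keep $\alpha=0$, which is impossible. The same argument applies to $\beta$.

Set $\sigma=\beta/\alpha$ and $\ell=\chi_{[a,b]}-\sigma\chi_{[b,b']}$, so that $\int G_X\ell\,dt=0$. Define
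\[
g(z)=\int\frac{G_X(z)-G_X(t)}{z-t}\,\ell(t)\,dt,\qquad
\tau=\frac1\alpha\int g\ell\,dt,\qquad v_p=\frac{g(p)}{G_X'(p)}\quad(p\in X).
\]
Our vector field is $V=\sum_{p\in X}v_p\,\partial_p$, where $\partial_p$ is the derivative in the position of the particle $p$.

The quantities $\sigma,\tau,v_p$ do not change when $G_X$ is multiplied by a constant. For $X=Z\cup p$ we may therefore replace $G_X(t)$ by $(t-p)G_Z(t)$. For fixed $Z$, this shows that $\sigma$ and $\tau$ are rational in $p$, of degrees at most $1$ and $3$. The identity $\int(t-p)G_Z\ell\,dt=0$ also gives
\begin{equation}\label{eq:v}
v_pG_Z(p)^2=G_Z(p)\int G_Z\ell\,dt=\frac{G_Z(p)}{p+i}\int(t+i)G_Z(t)\ell(t)\,dt.
\end{equation}
Take a nonnegative $\phi\in C_c^\infty(\R^2)$ and put
\[
\kappa=\phi(\sigma,\tau),\qquad J_Z(p)=\kappa\,v_p\,G_Z(p)^2.
\]

\begin{lemma}\label{lem:int}
We have $\E^0\int(|J_Z(p)|+|J_Z'(p)|)\,dp<\infty$.
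\end{lemma}

\begin{proof}
Since $\sigma$ and $\tau$ have bounded degrees, $\kappa$ and $\kappa\sigma$ are smooth functions of $p$ whose suprema and total variations are bounded independently of $Z$. The monotonicity of $|G_Z|$ on vertical half-lines and Cauchy's estimate give
\[
|G_Z(p)|+|G_Z'(p)|\le C\int_{p-1}^{p+1}|G_Z(s+i)|\,ds.
\]
The supremum of $|G_Z(p)/(p+i)|$ is bounded by the $W^{1,1}(\R)$-norm of this function. Hence \eqref{eq:v} implies
\[
\int(|J_Z|+|J_Z'|)\,dp\le C\int_a^{b'}\!\!\int_\R\frac{|G_Z(s+i)G_Z(t+i)|}{1+|s|}\,ds\,dt.
\]
It suffices to prove that
\begin{equation}\label{eq:decay}
\E^0|G_Z(s+i)G_Z(t+i)|\le C(1+|s|)^{-1/2},\qquad t\in[a,b'].
\end{equation}

The function $e^{i\pi z}G_Z(z)/(z+i)^2$ is polynomially bounded in $\Cp$. It is almost surely square-integrable on $\R$, since $\E^0G_Z(p)^2=1$. So it belongs to the Hardy space $H^2(\Cp)$, and
\[
|G_Z(i)|^2\le C\int\frac{G_Z(p)^2}{(1+p^2)^2}\,dp
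\]
with an absolute constant. By \eqref{eq:palm}, the left-hand side of \eqref{eq:decay} is at most
\[
C\,\E\,\frac{|G_X(s+i)G_X(t+i)|}{|G_X(i)|^2}\sum_{p\in X}\frac1{(1+p^2)\,|s+i-p|\,|t+i-p|}.
\]
We have $|s+i-p|\,|t+i-p|\ge c(1+|s|)$ and $B_X(0)\le e^{B_X(0)}$. The last expression is therefore at most $C(1+|s|)^{-1}\E\exp\oS_f$, where
\[
f=f_{s+i,\,i}+f_{t+i,\,i}+(1+x^2)^{-1}.
\]
By \eqref{eq:Q}, $Q(f)\le\log(1+|s|)+C$. Now \eqref{eq:exp} gives \eqref{eq:decay}.
\end{proof}

\begin{lemma}\label{lem:V}
Almost surely $\sum_p|v_p|<\infty$, $V\sigma=-\tau$, and
\begin{equation}\label{eq:VS}
VS_f=f(b)-f(a)-\sigma\,(f(b')-f(b)),\qquad f\in\DD.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:palm} and Lemma~\ref{lem:int}, $\E\,\kappa\sum_p|v_p|<\infty$ for every $\phi$. This proves the first claim. Next,
\begin{equation}\label{eq:gG}
\frac{g(z)}{G_X(z)}=\int\frac{\ell(t)\,dt}{z-t}-\frac1{G_X(z)}\int\frac{G_X(t)\ell(t)\,dt}{z-t}.
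\end{equation}
The function $g/G_X-\sum_pv_p/(z-p)$ is entire. It has finite order, since its product with $G_X$ does. By \eqref{eq:gG} and \eqref{eq:growth}, it is polynomially bounded for $|\im z|\ge1$ and tends to zero along the imaginary axis. Lemma~\ref{lem:PL} gives
\begin{equation}\label{eq:lagrange}
g(z)=\sum_{p\in X}v_p\frac{G_X(z)}{z-p},
\end{equation}
and the series converges locally uniformly. Differentiating $\sigma$, we find
\[
\partial_p\sigma=-\frac1\alpha\int\frac{G_X(t)}{t-p}\,\ell(t)\,dt.
\]
Together with \eqref{eq:lagrange}, this gives $V\sigma=-\tau$.

Consider the finite real measure $\lambda=\sum_pv_p\delta_p-\ell\,dt$ and its Cauchy transform
\[
\int\frac{d\lambda(x)}{z-x}=-i\int_0^\infty e^{i\xi z}\widehat\lambda(\xi)\,d\xi,\qquad z\in\Cp.
\]
By \eqref{eq:gG}, \eqref{eq:lagrange} and \eqref{eq:growth}, its product with $e^{-i\pi z}$ is polynomially bounded for $\im z\ge1$. This product is square-integrable on $\R+i$, so it belongs to the Hardy space of that half-plane. Hence $\widehat\lambda$ vanishes on $[0,\pi]$, and therefore on $[-\pi,\pi]$. Thus $\int f'\,d\lambda=0$ for $f\in\DD$, which is \eqref{eq:VS}.
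\end{proof}

Put
\[
\Delta(X)=\sum_{p\in X}\frac{J'_{X\setminus p}(p)}{G_{X\setminus p}(p)^2}.
\]
By Lemma~\ref{lem:int}, $\Delta\in L_1(\Prob)$. Let $\Phi$ be a bounded smooth function, with bounded derivatives, of finitely many $S_f$, $f\in\DD$, or else let $\Phi=\tanh(n\sigma)$. Using \eqref{eq:palm} twice, we obtain
\begin{equation}\label{eq:ibp}
\E(\kappa\,V\Phi)=\E^0\!\int J_Z\,\partial_p\Phi\,dp=-\E^0\!\int J_Z'\,\Phi\,dp=-\E(\Delta\Phi).
\end{equation}
All these expressions converge absolutely. In the first case $\partial_p\Phi$ is bounded. In the second, $\int|\partial_p\Phi|\,dp\le2$ and $\sup|J_Z|\le\int|J_Z'|\,dp$, and $J_Z$ vanishes near the pole of $\sigma$.

\section{End of the proof of Theorem~\ref{thm:main}}

\subsection{Uniqueness and finiteness}
We may assume $A\ne\varnothing$. For $x\in A$ choose $e_x\in\DD$ equal to $1$ at $x$ and to $0$ at the other points of $A$. The space $\DD$ is dense in $\PW$, and values on $A$ can be corrected by means of the $e_x$. So $\FF_A$ is generated by the $S_f$ with $f\in\DD$, $f|_A=0$.

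We claim that $S_f$ is $\FF_A$-measurable whenever $f\in\DD$ takes a constant value $\gamma$ on $A$. Take $\varphi\in\DD$ with $\varphi(0)=1$, and put $\varphi_k=\varphi(\cdot/k)$. We have $Q(\varphi_k)=Q(\varphi)$, and the spectra of $\varphi_k$ shrink to a point. Hence $\varphi_k\to0$ weakly for the inner product $Q$, and $\oS_{\varphi_k}\to0$ weakly in $L_2(\Prob)$. The functions
\[
f_k=f-\gamma\varphi_k-\gamma\sum_{x\in A}(1-\varphi_k(x))e_x
\]
vanish on $A$, and $\oS_{f_k}\to\oS_f$ weakly. This proves the claim.

Apply the claim to a countable family of such $f$, dense in the Schwartz topology. For almost every $X$, the conditional measure at $X$ is then carried by configurations $Y$ such that $S_f(Y)=S_f(X)$ for every $f\in\DD$ constant on $A$. By linear algebra, each such $Y$ is a $\nu$-companion of $X$, where $\nu$ is supported on $A$ and has total mass zero. If $\#A=1$, then $\nu=0$, and Theorem~\ref{thm:comp} gives $Y=X$. This proves the first part of Theorem~\ref{thm:main}.

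If $A=\{a,b\}$, then $\nu=\gamma(\delta_a-\delta_b)$. Take $f\in\DD$ with $f\ge0$, $f(a)=0$ and $f(b)=1$. Then $0\le S_f(Y)=S_f(X)-\gamma$. Exchanging $a$ and $b$, we see that $\gamma$ lies in a bounded interval depending only on $X$. For a large circle we have
\[
M_X(\nu)=\frac1{2\pi i}\oint G_X(z)\Bigl(\frac{z-a}{z-b}\Bigr)^\gamma dz.
\]
This is an entire function of $\gamma$. Its value at $\gamma=1$ is $(b-a)G_X(b)$, which is almost surely nonzero. By Theorem~\ref{thm:comp}, only finitely many $\gamma$ can occur, and each of them determines $Y$. The conditional measure therefore has finite support.

\subsection{Three erased points}
Let $A=\{a,b,b'\}$ with $a<b<b'$, and write $\Prob_\omega$ for the conditional measures with respect to $\FF_A$. Choose $f_0\in\DD$ with $f_0(a)=f_0(b)=0$ and $f_0(b')=-1$, and put $w=S_{f_0}$. By \eqref{eq:VS}, we have $Vw=\sigma$, while $VS_f=0$ whenever $f\in\DD$ vanishes on $A$.

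Apply \eqref{eq:ibp} to $\Phi=\Phi_0\,\varphi(w)$, where $\Phi_0$ is a smooth function of finitely many of the latter functionals and $\varphi\in C_c^\infty(\R)$. The functions $\Phi_0$ generate $\FF_A$. Using a countable dense family of $\varphi$, we obtain, for almost every $\omega$,
\begin{equation}\label{eq:cond}
\int\varphi'(w)\,\kappa\sigma\,d\Prob_\omega=-\int\varphi(w)\,\Delta\,d\Prob_\omega,\qquad\varphi\in C_c^\infty(\R).
\end{equation}
Thus the image of $\kappa\sigma\Prob_\omega$ under $w$ has a finite measure as its distributional derivative. In particular, this image is absolutely continuous.

Choose countably many $\phi$, each supported in $\{\sigma>0\}$ or in $\{\sigma<0\}$, whose positivity sets cover $\{\sigma\ne0\}$. Since $\sigma\ne0$ almost surely, the law of $w$ under $\Prob_\omega$ has a density $\varrho_\omega$ for almost every $\omega$. Hence $\Prob_\omega$ has no atoms. For a larger set $A$, the conditional measures are mixtures of those for a three-point subset, and have no atoms either. This proves the third part of Theorem~\ref{thm:main}.

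\subsection{Two erased points}
It remains to show that $\FF_{\{a,b\}}$ does not determine $X$. Let $a<b$, choose any $b'>b$, and keep the notation of the preceding subsection. Then $\FF_{\{a,b\}}$ is generated by $\FF_{\{a,b,b'\}}$ and $w$. The derivative $Vw=\sigma$ changes sign, and we show that this prevents $w$ from being one-to-one.

Assume, to the contrary, that $\FF_{\{a,b\}}$ contains all Borel sets. Then, for almost every $\omega$, the variables $\kappa,\sigma,\Delta$ are $\Prob_\omega$-almost surely functions of $w$. By \eqref{eq:cond}, the function $j=\kappa\sigma\varrho_\omega$ belongs to $W^{1,1}(\R)$, and $j'=\Delta\varrho_\omega$. The derivative $j'$ vanishes almost everywhere on $\{j=0\}$, and $\sgn j=\sgn\sigma$ elsewhere. Therefore $|j|'=\sgn\sigma\cdot\Delta\varrho_\omega$ almost everywhere. Integrating in $w$ and $\omega$ gives $\E(\Delta\sgn\sigma)=0$.

Put $\varphi_n(x)=\tanh nx$. By \eqref{eq:ibp}, the equality $V\sigma=-\tau$ and dominated convergence,
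\begin{equation}\label{eq:fold}
\E\bigl(\kappa\tau\varphi_n'(\sigma)\bigr)=\E\bigl(\Delta\varphi_n(\sigma)\bigr)\longrightarrow0
\end{equation}
for every choice of $\phi$. We now choose $\phi$ for which this fails.

With positive probability $[a,b']$ contains exactly one particle. By \eqref{eq:palm}, the event $\mathscr E=\{Z\cap[a,b']=\varnothing\}$ has positive $\Prob^0$-measure. For $Z\in\mathscr E$ let
\[
p_*=\int_a^bt\,|G_Z(t)|\,dt\Big/\int_a^b|G_Z(t)|\,dt\in(a,b).
\]
The function $p\mapsto\sigma(Z\cup p)$ has a simple zero at $p_*$. On $[a,b']$, the Euler product of $Z\cup p_*$ is proportional to $G(t)=(t-p_*)|G_Z(t)|$. With this normalization $\alpha>0$ and $\int_a^bG\,dt=0$, so
\begin{align*}
\alpha\tau&=\int_a^b\!\!\int_a^b\frac{G(s)-G(t)}{s-t}\,ds\,dt=2\int_a^bG(t)\log\frac{t-a}{b-t}\,dt\\
&=2\int_a^b|G_Z(t)|\,(t-p_*)\Bigl(\log\frac{t-a}{b-t}-\log\frac{p_*-a}{b-p_*}\Bigr)dt>0.
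\end{align*}
We can thus choose $\phi\ge0$, supported in $\{\tau>0\}$, so that $\kappa(Z\cup p_*)>0$ on a subset of $\mathscr E$ of positive measure.

The integrand on the left of \eqref{eq:fold} is now nonnegative. Restrict it to configurations with exactly one particle in $[a,b']$, and apply \eqref{eq:palm} and Fatou's lemma. We get
\[
\liminf_{n\to\infty}\E\bigl(\kappa\tau\varphi_n'(\sigma)\bigr)\ge
\E^0\biggl(\chi_{\mathscr E}\,\frac{2\kappa\tau\,G_Z(p)^2}{|\partial_p\sigma|}\bigg|_{p=p_*}\biggr)>0.
\]
This contradicts \eqref{eq:fold} and completes the proof of Theorem~\ref{thm:main}.\qed

\begin{question*}
For $\#A=2$, what is the distribution of the number of atoms of $\Prob(\,\cdot\,|\FF_A)$?
\end{question*}

\end{document}
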